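# Certifiable Probabilities of Causation with a Many-Valued Covariate or Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates and mediators can narrow the bounds on probabilities of causation (PoCs), and Shu, Lei and Li recently extended such bounds to multivalued variables. These bounds treat the probability tables as known. We determine how much of the narrowing can be certified from a sample too small to fill in the tables.

One variable $Z$ of a causal diagram has $d\to\infty$ values, the others have fixed finite domains, and each study has $d^\alpha$ subjects, where $1-1/m<\alpha<1-1/(m+1)$. For tables drawn independently across the values of $Z$, every uniformly valid confidence set must asymptotically cover each point of a set $I_m$ defined by moments of degree at most $m$. A procedure valid at every sample size converges to exactly $I_m$ in two settings. The first is any diagram in which the probabilities of $Z$ have a known bound of order $1/d$. The second needs no such bound: all variables are recorded, a positivity condition holds, and either the law of the tables has full support or $Z$ is uniform and $m\ge2$.

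In these settings the optimal bounds can change only at $\alpha=1/2,2/3,3/4,\dots$, and infinitely many changes can occur. We also show that a mediator with probabilities of order $1/d$ gives no certifiable improvement on the probability of necessity and sufficiency from $o(\sqrt d)$ subjects, even if its tables are guessed correctly.

## 1 Introduction

Pearl (1999) defined the probabilities of causation, and Tian and Pearl (2000) found their sharp bounds for binary variables. Dawid, Musio and Murtas (2017) and Mueller, Li and Pearl (2021) showed that covariates and mediators can narrow these bounds.

Li and Pearl (2024) and Shu, Wang and Li (2026) treated multivalued treatments and outcomes, and Shu and Li (2026) proved the resulting closed forms sharp. Shu, Lei and Li (2026) added covariates, partial mediators and pure mediators. For a binary mediator, Demuru, Musio and Dawid (2026) obtained sharp bounds with general outcomes. Levis and Bonvini (2026) use optimal transport to bound and estimate path-specific effects.

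The purpose of these bounds is to support conclusions from data, and here the number of values matters. In the diabetes examples of Shu, Lei and Li, family history and blood glucose have three levels each. A history with twenty binary items has about a million levels, most of which will never be seen in a trial. Merging the levels of a covariate loses information. Merging the levels of a mediator can invalidate the diagram itself. The delta-method sample size analysis of Cheng et al. (2026) does not address this regime.

This paper asks what the narrowest valid conclusion is when the sample is smaller than the table. The answer depends on the largest number $m$ of subjects that are likely to share a value of $Z$. The sample reveals the probabilities of coincidences among at most $m$ subjects, and asymptotically it reveals nothing else.

Several tools come from other areas. Moment matching and the exponents $1-1/m$ appear in distribution testing (Raskhodnikova et al. 2009; Valiant 2011). Tian, Kong and Valiant (2017) recover a distribution of risks from its moments. The $\sqrt d$ barrier has an analogue in distribution-free regression (Lee and Barber 2021). Zeng et al. (2024) study average effects with many-valued covariates. Our contribution is the exact limiting confidence set for partially identified counterfactual queries.

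### 1.1 Key Contributions

- For any diagram with one many-valued variable and random tables, we give a set $I_m$ that no valid procedure can improve on. We attain it under each of three stated conditions (Theorem 5), and extend one case to nonrandom tables (Theorem 6).
- We separate covariates from mediators. A correctly guessed covariate table can be exploited with a sample size independent of $d$. For an unconfounded mediator with probabilities of order $1/d$, order $\sqrt d$ is necessary and sufficient (Theorem 9).
- For a uniform covariate or mediator with unknown risks, coming within $\varepsilon$ of the sharp bounds takes $d^{1-\Theta(\varepsilon)}$ subjects in the worst case, already for ternary treatments and outcomes (Theorem 10). We compute all the steps in one example (Theorem 11).

## 2 Preliminaries

A structural causal model (SCM) on a directed acyclic graph $G$ gives each node a mechanism with its own independent error. Confounders are nodes of $G$. One node $Z$ takes values in $[d]=\{1,\dots,d\}$. All other nodes are *small*: they have fixed finite domains and need not be recorded.

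A *query* is $\theta(M)=E_M\,g$. Here $g\in[0,1]$ is a function of the small nodes in finitely many worlds, and each world is an intervention on small nodes, possibly empty. For a treatment $X$ and an outcome $Y$ with $n$ values each, this includes
$$\mathrm{PNS}(k)=P(Y_{x_1}=y_1,\dots,Y_{x_k}=y_k),\qquad 2\le k\le n.$$
It also includes PSub, PRep and PN, which add factual values of $X$ or $Y$ to this event.

The data come from a fixed finite list of independent *studies*, each with $N$ independent subjects. A study applies an intervention on small nodes, possibly empty, and records $Z$ and some small nodes. A *record* $o$ consists of the study label and the recorded small values.

Fix $K\in[1,\infty]$. Let $\mathcal M_d$ be the class of SCMs on $G$ with $P(z\mid a)\le (K+d^{-1/4})/d$ for every value $z$ and every configuration $a$ of the parents of $Z$. The term $d^{-1/4}$ only absorbs a normalization below. For $K=\infty$ there is no restriction.

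**Definition 1 (Honesty).** A possibly randomized confidence set $C_d$ is *honest* at level $1-\gamma$ if $P_M(\theta(M)\in C_d)\ge1-\gamma$ for all $M\in\mathcal M_d$.

To compare different values of $d$, we describe the conditional probability tables without reference to the labels of $Z$.

**Definition 2 (Types and profiles).** Let $\rho$ be a positive reference law on the values of $Z$, uniform unless stated otherwise. The *type* of $z$ is $t(z)=(w(z),q(z))$, where $w_a(z)=P(z\mid a)/\rho(z)$ and $q(z)$ lists the rows at $Z=z$ of the tables of the children of $Z$. Let $\eta$ list the tables of all remaining nodes. The *profile* of the tables is $(\eta,\sum_z\rho(z)\delta_{t(z)})$.

In general, a profile is a pair $(\eta,\Pi)$ in which $\Pi$ is a law on types with $\int w_a\,d\Pi=1$ for all $a$. It is *admissible* if each $w_a$ is at most $K$ and has finite moments of all orders. It is *flat* if each $w_a=1$ almost surely.

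Profiles converge when $\eta$ converges and $\Pi$ converges weakly. A *random table* from $(\eta,\Pi)$ is obtained by drawing $d$ independent types from $\Pi$ and setting $P(z\mid a)=w_a(z)/\sum_{z'}w_a(z')$. If a denominator vanishes, that row is made uniform.

The *sharp set* of given tables is the set of values $\theta(M)$ over SCMs with those tables. Let $S(\eta,\Pi)$ be the set of all limits of $\theta(M_i)$, where the $M_i$ are SCMs with finite domains and reference laws whose profiles converge to $(\eta,\Pi)$.

## 3 Bounds with Causal Diagram and Finite Samples

All proofs are in the appendix.

### 3.1 General Diagrams

The first result says that $S$ is the limit of the sharp bounds for known tables.

**Theorem 3.** If $d\to\infty$ and the profiles of a sequence of tables on $[d]$ converge to a profile $(\eta,\Pi)$, then their sharp sets converge to $S(\eta,\Pi)$ in Hausdorff distance.

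By the truncated factorization, the probability of observing $(z,o)$ in the study of $o$ is $\lambda_o(\eta,t(z))/d$. The function $\lambda_o$ is a polynomial, and it is linear in $w$ with nonnegative coefficients.

**Definition 4 (Certifiable set).** For a vector $b=(b_o)$ of nonnegative integers, the *moment* of degree $|b|=\sum_ob_o$ is
$$\mu_b(\eta,\Pi)=\int\prod_o\lambda_o(\eta,t)^{b_o}\,d\Pi(t).$$
The set $I_m(\eta,\Pi)$ is the closure of the union of $S(\eta',\Pi')$ over all admissible profiles with the same moments of degree at most $m$ as $(\eta,\Pi)$.

For tables on $[d]$, the number $\mu_b/d^{|b|-1}$ is the probability that $|b|$ given subjects share a value of $Z$ and have prescribed records. For admissible profiles, $I_1\supseteq I_2\supseteq\dots\supseteq S$.

Call the problem *fully recorded* if every study records all nodes, one study is observational, and the profile gives positive probability to every configuration of the small nodes in that study.

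**Theorem 5 (Optimal honest bounds).** Let the tables be random from an admissible profile $(\eta,\Pi)$, and let $\mathbb P$ average over tables and data. Let $m\ge1$ and $N=d^{\alpha+o(1)}$, where
$$1-\frac1m<\alpha<1-\frac1{m+1}.$$

**(i)** For every sequence $C_d$ that is honest at level $1-\gamma$, every $v\in I_m(\eta,\Pi)$ and every $\varepsilon>0$,
$$\liminf_{d\to\infty}\ \mathbb P\big(\operatorname{dist}(v,C_d)\le\varepsilon\big)\ge1-\gamma .$$

**(ii)** There is a procedure $C_d^*$, not depending on $(\eta,\Pi)$, that is honest for every $N$ and $d\ge3$. It converges in probability to $I_m(\eta,\Pi)$, in Hausdorff distance, in each of these cases:

- **(A)** $K<\infty$.
- **(B)** $K=\infty$, the problem is fully recorded, and $\Pi$ has full support on the space of types. It is enough that some admissible profile of full support has the same moments of degree at most $m$.
- **(C)** $K=\infty$, the problem is fully recorded, the profile is flat, and $m\ge2$.

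In (B) and (C), the procedure is valid for all SCMs on $G$ with the given domains. The conditions on the profile are used only to compute its limit.

The procedure is simple to describe. For each pattern $b$ with $1\le|b|\le m$, it counts the values of $Z$ whose subjects show exactly that pattern. It then reports the query values of all SCMs consistent with these counts.

Random tables express the absence of prior knowledge about individual values of $Z$. Label invariance can play the same role.

**Theorem 6 (Nonrandom tables).** In case (B), replace the random tables by any sequence whose profiles $(\eta_d,\Pi_d)$ converge to $(\eta,\Pi)$ and satisfy $\sup_{d,a}\int w_a^{m+1}d\Pi_d<\infty$. Then Theorem 5(ii) still holds. Theorem 5(i) holds for all procedures that are invariant under relabeling the values of $Z$.

### 3.2 Non-descendant Covariates

We now specialize to three *basic diagrams*:

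- the covariate $X\to Y\leftarrow Z$;
- the partial mediator $X\to Z\to Y$ with $X\to Y$;
- the pure mediator $X\to Z\to Y$.

For these, $K=\infty$ and $\theta=\mathrm{PNS}(k)$. The studies are the observational one and the $n$ experiments on $X$, all recording $X$, $Y$ and $Z$.

Let $r_j(t)$ be the entry $P(y_j\mid x_j,z)$ of a type, which is $P(y_j\mid z)$ for a pure mediator. Write the Fréchet bounds as
$$\ell(r)=\max\Big\{0,\sum_{j\le k}r_j-k+1\Big\},\qquad u(r)=\min_{j\le k}r_j .$$

**Theorem 7.** For the covariate diagram,
$$S(\eta,\Pi)=\Big[\int w\,\ell(r)\,d\Pi,\ \int w\,u(r)\,d\Pi\Big].$$

These are the familiar stratified bounds. A correct guess of the table makes them cheap to certify, as in the dual bounds of Ji, Lei and Spector (2023). For every set $A\subseteq[d]$ and map $J:[d]\to[k]$,
$$\sum_{j\le k}P(Y_{x_j}=y_j,Z\in A)-(k-1)P(Z\in A)\le\mathrm{PNS}(k)\le\sum_{j\le k}P(Y_{x_j}=y_j,J(Z)=j).$$
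The choices $A=\{\ell(r)>0\}$ and $J=\arg\min_jr_j$ give the stratified bounds. Each side involves at most $k+1$ probabilities, so Hoeffding's inequality gives honest accuracy $\varepsilon$ with $N=O(\varepsilon^{-2})$, whatever $d$ is.

### 3.3 Mediation

Let $\nu_j$ be the law of $r_j(t)$ when $t$ has law $w_{x_j}\,d\Pi$. It is the distribution of the risk under treatment $x_j$.

**Theorem 8.** For both the partial and the pure mediator,
$$S(\eta,\Pi)=\Big[\min E\,\ell(R_1,\dots,R_k),\ \int_0^1\min_{j\le k}\nu_j\big((s,1]\big)\,ds\Big],$$
where the minimum is over all couplings with $R_j\sim\nu_j$.

For a mediator, a correct guess does not remove the dependence on $d$. Let $[L_0,U_0]$ be the graph-free bounds of Shu, Wang and Li (2026), which do not use $Z$.

**Theorem 9.** **(i)** Consider either mediator diagram, or the partial mediator with an unrecorded $n$-valued confounder of $X$ and $Z$. Let $[\hat L,\hat U]$ be honest at level $1-\gamma$. For every SCM with all $P(z\mid a)\le\delta$ and every $\varepsilon>0$,
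$$P\big(\hat L\le L_0+\varepsilon,\ \hat U\ge U_0-\varepsilon\big)\ge1-2\gamma-C_n\,\delta\,(N^2+\varepsilon^{-2}),$$
where $C_n$ depends only on $n$.

**(ii)** Consider either unconfounded mediator diagram. For any tables $\tau$, any $\varepsilon\in(0,1)$ and $N\ge C_{n,\gamma}\sqrt d/\varepsilon^2$, there is an honest interval with the following property. If $\tau$ is true, its endpoints are within $\varepsilon$ of the sharp bounds with probability at least $1-\gamma$.

Part (i) holds for each fixed SCM and assumes no label invariance. Without a guess, all three diagrams have the same worst-case cost.

**Theorem 10.** In each basic diagram, for every fully recorded flat profile and $m\ge2$, the Hausdorff distance between $I_m$ and $S$ is at most $C_k/m$. For $n=k=3$ and each $m\ge2$, some such profile has distance at least $c/m$, where $c>0$ is absolute.

Together with Theorem 5, this shows that the worst-case exponent needed for accuracy $\varepsilon$ on these profiles is $\alpha=1-\Theta(\varepsilon)$.

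## 4 Examples

Let $n=k=3$. Let $Z$ be uniform in every arm, and let each treatment have positive probability. For every $x$, put
$$P(y_1\mid x,z)=\frac{1+\xi_z}3,\qquad P(y_2\mid x,z)=\frac13,\qquad P(y_3\mid x,z)=\frac{1-\xi_z}3,\tag{1}$$
where the $\xi_z\in[-1,1]$ are independent and identically distributed. These tables fit all three basic diagrams.

**Theorem 11.** Let $\xi_z$ be the sine of a uniform angle. For $m\ge1$, put $s=\lfloor m/2\rfloor+1$ and $e_m=s^{-1}\cot(\pi/(2s))$. Then
$$I_m=\Big[0,\frac{1-e_m}3\Big]\ \text{ for the covariate},\qquad I_m=\Big[0,\frac13-\frac{e_m}6\Big]\ \text{ for either mediator}.$$

Since $e_m$ increases strictly with $s$, the optimal upper bound drops infinitely often.

| Sample size | $m$ | Covariate | Mediator |
|---|---|---|---|
| below $d^{1/2}$ | 1 | 0.333 | 0.333 |
| $d^{1/2}$ to $d^{3/4}$ | 2, 3 | 0.167 | 0.250 |
| $d^{3/4}$ to $d^{5/6}$ | 4, 5 | 0.141 | 0.237 |
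| $d^{5/6}$ to $d^{7/8}$ | 6, 7 | 0.132 | 0.233 |
| known tables | | 0.121 | 0.227 |

*Table 1: Limiting optimal upper bounds on* $\mathrm{PNS}(3)$.

## 5 Results for Simulated Tables

Shu, Lei and Li (2026) generate each row of a table by normalizing independent exponential variables. Conditionally on $\eta$, this is a random table in our sense, with independent exponential $w_a$ and independent uniform rows in $q$. The profile has full support, so case (B) applies in every fully recorded problem. We can therefore analyze this design exactly, with $n$ fixed and $d\to\infty$.

**Theorem 12.** For this profile, either basic mediator diagram has $\max S=1/n$, which is the graph-free upper bound. The covariate diagram has
$$\max S=\frac1{k(n-1)+1},\qquad\text{and}\qquad \max I_m>\max S\ \text{ for every }m .$$

For $n=k=3,4,5$, the covariate values are $0.143$, $0.077$ and $0.048$. They are close to the average widths $0.141$, $0.077$ and $0.048$ that those authors report for their covariate diagram. By Theorem 5(i), for no $\alpha<1$ can an honest procedure converge to this upper bound from $d^\alpha$ subjects.

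## 6 Conclusion

With one many-valued variable, sharp bounds are the innermost member of a family of bounds indexed by sample size. Under the conditions of Theorem 5, each member is a moment problem and is exactly what an honest analysis can achieve.

Our optimality results are asymptotic and exclude the critical exponents themselves. We make no claim that $C_d^*$ can be computed efficiently in every diagram. Diagrams with several separately structured many-valued variables remain open.

## Appendix: Theorem Proofs

We write TV for total variation distance, $\lambda^b=\prod_o\lambda_o^{b_o}$, $b!=\prod_ob_o!$ and $\Lambda=\sum_o\lambda_o$. Norms are $\ell_1$ norms.

All profiles have the same value of $\int\|t\|\,d\Pi$. Hence convergence of profiles implies uniform integrability of $w$, and convergence in the Wasserstein distance $W_1$.

### Proof of Theorem 3

**Lemma 13 (Changing the tables).** Let $M$ be an SCM, let $\tau'$ be new tables, and let $\varphi$ map the new values of $Z$ to the old ones. For a node $V$ and a new parent configuration $p$, let $\Delta_V(p)$ be the TV distance between the new row and the corresponding old row. In this comparison, $\varphi$ is applied to $Z$ wherever it occurs. Then some SCM $M'$ with tables $\tau'$ satisfies
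$$|\theta(M')-\theta(M)|\le\sum_{\text{worlds}}\ \sum_{V\text{ not intervened on}}E_{\tau'}\,\Delta_V(\mathrm{pa}_V),$$
where each expectation is taken in its own world.

*Proof.* Represent each mechanism by its responses to all parent configurations. Generate each new response from the corresponding old response by a maximal coupling, using fresh randomness attached to that node. The errors of different nodes stay independent, and the tables are $\tau'$.

In a given world, the two models agree up to $\varphi$ unless the coupling fails at some node, at the parent configuration reached by $M'$. That configuration is independent of the error of the node. A union bound finishes the proof. ∎

The set $S$ is closed by a diagonal argument. It contains every limit point of the sharp sets by definition. By compactness, it remains to approximate each $v\in S$ by points of the sharp sets.

Choose an SCM $M$, with $d_0$ values and reference law $\rho$, whose profile is close to $(\eta,\Pi)$ and whose query is close to $v$. Use primes for the given tables on $[d]$. Couple the uniform law on $[d]$ with $\rho$ so as to minimize the mean $W$ of $\|t'(z)-t(s)\|$.

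An optimal vertex of the transportation polytope has at most $d+d_0-1$ positive entries. So all but $d_0-1$ values $z$ have a single partner $\varphi(z)$. Define $\varphi$ arbitrarily on the others. By uniform integrability, they have probability $o(1)$ under each $P'(\cdot\mid a)$.

For every $R>0$ and a constant $C$, we therefore have
$$\sum_s|P'(\varphi(Z)=s\mid a)-P(s\mid a)|\le W+o(1),$$
$$\sum_zP'(z\mid a)\,\|q'(z)-q(\varphi(z))\|\le RW+C\int_{w_a>R}w_a\,d\Pi'_d+o(1).$$
These quantities and the distance between the two values of $\eta$ bound all terms in Lemma 13. Let $d\to\infty$, then let the profile and query of $M$ tend to their limits, and finally let $R\to\infty$. All terms vanish. ∎

### Proof of Theorem 5(i)

**Lemma 14 (Indistinguishability).** Suppose two profiles, possibly depending on $d$, have equal moments of degree at most $m$ and uniformly bounded $\int w_a^{m+1}$. If $N^{m+1}=o(d^m)$, then the laws of the data under their random tables have TV distance $o(1)$.

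*Proof.* Give each study an independent Poisson number of subjects with mean $2N$. Ordering them at random and keeping the first $N$ recovers the original data, except with probability $o(1)$. It therefore suffices to compare the counts of the pairs $(z,o)$. Given the tables, these are independent Poisson variables with means $\kappa\lambda_o(z)$, where $\kappa=2N/d$.

First we remove the normalization. Each average $d^{-1}\sum_zw_a(z)$ of the drawn weights is $1+O_P(d^{-1/2})$. Since $\lambda_o$ is linear in $w$ with nonnegative coefficients, using the unnormalized types multiplies each mean by $1+O_P(d^{-1/2})$, uniformly in $(z,o)$. Poisson products with means $\beta_i$ and $\beta_i'$ have Hellinger affinity $\exp(-\frac12\sum_i(\sqrt{\beta_i}-\sqrt{\beta_i'})^2)$. Here the sum is $O_P(N/d)=o_P(1)$, so the change costs $o(1)$ in TV.

We reach the *ideal model*, in which the $d$ count vectors are independent with common law
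$$p(b)=\int e^{-\kappa\Lambda}\frac{(\kappa\lambda)^b}{b!}\,d\Pi .$$
For $|b|\le m$, expand $e^{-\kappa\Lambda}$ to order $m-|b|$. The polynomial part of the integrand has degree at most $m$ in $\lambda$, so its integral is the same for both profiles. The remainder is at most $(\kappa\Lambda)^{m+1}$ in absolute value. Also $\sum_{|b|>m}p(b)\le\int(\kappa\Lambda)^{m+1}d\Pi$.

Thus the two ideal models differ by $O(\kappa^{m+1})$ for each $z$, and by $O(d\kappa^{m+1})=o(1)$ in total. ∎

By the definition of $I_m$, we may assume that $v\in S(\eta',\Pi')$ for an admissible profile with matching moments. Draw a random table from that profile. With probability tending to one, it obeys the bound defining $\mathcal M_d$. By the law of large numbers and Theorem 3, with probability tending to one it is also the table of an SCM whose query is within $\varepsilon$ of $v$.

The law of the data depends only on the tables. Honesty therefore gives $\operatorname{dist}(v,C_d)\le\varepsilon$ with probability at least $1-\gamma-o(1)$ under $(\eta',\Pi')$. Since $\alpha<m/(m+1)$, Lemma 14 transfers this statement to $(\eta,\Pi)$. ∎

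### Proof of Theorem 5(ii)

**The procedure.** From each study, use an independent Poisson number of subjects with mean $N/2$. If one of these numbers exceeds $N$, report $[0,1]$. This event has probability $o(1)$ and can only increase coverage, so we analyze unrestricted Poisson sampling.

Put $\kappa=N/(2d)$. For $1\le|b|\le m$, let $F_b$ be the number of values $z$ whose vector of record counts equals $b$. Under an SCM $M$, this is a sum of independent indicators with mean
$$f_b(M)=s_b\cdot\frac1d\sum_z\omega(z)\lambda(z)^b,\qquad s_b=\frac{d\kappa^{|b|}}{b!},\qquad \omega(z)=e^{-\kappa\Lambda(z)} .$$
Let $B$ be the number of these patterns, and let $h=\sqrt{B/\gamma}\,\log d$. Define $C_d^*$ as the closure of
$$\big\{\theta(M):M\in\mathcal M_d,\ |F_b-f_b(M)|\le h\sqrt{f_b(M)}\ \text{ for all }1\le|b|\le m\big\}.$$
Since $\operatorname{Var}F_b\le f_b(M)$, Chebyshev's inequality bounds the noncoverage probability by $\gamma/\log^2d$. So $C_d^*$ is honest.

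This error tends to zero. Part (i) and the compactness of $I_m$ then show that all of $I_m$ is within $\varepsilon$ of $C_d^*$, with probability tending to one.

**The reverse inclusion.** Since $\alpha>1-1/m$, each $s_b$ grows as a positive power of $d$. The law of large numbers, the bound $1-\omega\le\kappa\Lambda$ and the variance bound give $F_b/s_b\to\mu_b(\eta,\Pi)$ in probability. As $h/\sqrt{s_b}\to0$, we also have $f_b(M)/s_b\to\mu_b(\eta,\Pi)$ in probability, uniformly over accepted $M$. The next lemma completes the proof.

**Lemma 15.** Assume (A), (B) or (C). Along a sequence $d\to\infty$, let $M_d\in\mathcal M_d$ satisfy $\theta(M_d)\to v$ and $f_b(M_d)/s_b\to\mu_b(\eta,\Pi)$ for $1\le|b|\le m$. Then $v\in I_m(\eta,\Pi)$.

*Proof.* Let $(\eta_d,\Pi_d)$ be the profile of $M_d$.

*Case (A).* The types lie in a fixed compact set, so $\omega\to1$ uniformly. A subsequence of the profiles converges to an admissible profile $(\eta',\Pi')$ with matching moments. By definition, $v\in S(\eta',\Pi')$.

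*Preparation for (B) and (C).* A fully recorded problem has three properties.

1. The entries of $\eta$ are positive. They are conditional probabilities of the observational law of the small nodes, which is given by the first moments.
2. Each $\lambda_o$ is either zero or a product of entries of $\eta$ and a monomial in $t$.
3. Each $w_a$ is a linear combination of the $\lambda_o(\eta,\cdot)$. Indeed, summing over observational records with parent configuration $a$ gives $P(a)w_a$, and $P(a)$ depends only on $\eta$.

For observational records, the numbers $\sum_z\omega(z)P_d(z,o)$ converge to positive limits that sum to one. Since $\omega\le1$, the numbers $P_d(o)$ have the same limits. Hence $\eta_d\to\eta$, and
$$\sum_z(1-\omega(z))P_d(z\mid a)\to0\quad\text{for every }a.\tag{2}$$

Let $\Pi_d^\circ$ give mass $\omega(z)/d$ to each $t(z)$, and the remaining mass to a type with $w=0$. Put $\Phi(t)=(\lambda(\eta,t)^b)_{1\le|b|\le m}$ and $\mu=\int\Phi\,d\Pi$. By property 2,
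$$\mu_d^\circ:=\int\Phi\,d\Pi_d^\circ\to\mu .$$

*Case (B).* Let $H$ be the convex hull of the image of $\Phi$. The point $\mu$ is the mean of $\Phi$ under a law of full support, so it lies in the relative interior of $H$. Otherwise a supporting affine function, nonconstant on $H$, would vanish at $\Phi(t)$ almost surely. By continuity it would then vanish for all $t$, a contradiction.

Consequently, every point of $H$ near $\mu$ is the mean of $\Phi$ under a law on one fixed finite set of types. Choose $\varepsilon_d\to0$ with $\|\mu_d^\circ-\mu\|=o(\varepsilon_d)$. Choose such a law $\Pi_d''$ with mean $\mu+(1-\varepsilon_d)(\mu-\mu_d^\circ)/\varepsilon_d$. Then
$$\Pi_d^*=(1-\varepsilon_d)\Pi_d^\circ+\varepsilon_d\Pi_d''$$
has finite support and moments exactly $\mu$. By property 3, $(\eta,\Pi_d^*)$ is a profile.

Realize it by tables in which each original value $z$ has type $t(z)$ and reference weight $(1-\varepsilon_d)\omega(z)/d$, with extra values for the other atoms. An original value then has conditional probability $(1-\varepsilon_d)\omega(z)P_d(z\mid a)$. Apply Lemma 13 with $\varphi$ the identity on the original values. By (2), it gives an SCM $M_d^*$ with this profile and $\theta(M_d^*)\to v$. Since $\theta(M_d^*)\in S(\eta,\Pi_d^*)\subseteq I_m$, we obtain $v\in I_m$.

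*Case (C).* The laws $\Pi_d$ are tight, so pass to a weak limit $\Pi'$. The laws $\Pi_d^\circ$ have the same limit, because $\int(1-\omega)\,d\Pi_d\le\kappa\int\Lambda\,d\Pi_d=O(\kappa)$.

By property 3 and flatness of $\Pi$, both $\int w_a\,d\Pi_d^\circ$ and $\int w_a^m\,d\Pi_d^\circ$ tend to one. As $m\ge2$, this gives $\int w_a\,d\Pi'=1$ and $\int w_a^m\,d\Pi'\le1$. The equality case of Jensen's inequality shows that $\Pi'$ is flat.

Thus $\int w_a^m\,d\Pi_d^\circ\to\int w_a^m\,d\Pi'$, so the $w_a^m$ are uniformly integrable. All moments of degree at most $m$ therefore pass to the limit. Hence $(\eta,\Pi')$ has matching moments, and $v\in S(\eta,\Pi')$. ∎

### Proof of Theorem 6

Keep $\Phi$, $H$ and $\mu$ from case (B). The bound on $w_a^{m+1}$ gives $\mu_d:=\int\Phi\,d\Pi_d\to\mu$.

Let $v\in S(\eta',\Pi')$ for a matching admissible profile. By property 1, $\eta'=\eta$. Choose $\varepsilon_d\to0$ with $\|\mu_d-\mu\|=o(\varepsilon_d)$. Put $\Pi_d'=(1-\varepsilon_d)\Pi'+\varepsilon_d\Pi_d''$, where $\Pi_d''$ lies on the fixed finite set and has mean $\mu+(\mu_d-\mu)/\varepsilon_d$. Then $(\eta_d,\Pi_d')$ is a profile with the same moments of degree at most $m$ as $(\eta_d,\Pi_d)$. The profile of a random table drawn from it converges in probability to $(\eta,\Pi')$.

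For an invariant procedure, we may permute the labels of the true tables uniformly at random. It remains to show that the resulting Poisson counts are $o(1)$ in TV from the ideal model of $(\eta_d,\Pi_d)$. The proofs of Lemma 14 and Theorem 5(i) then apply.

Both count arrays are exchangeable in $z$, so it suffices to compare the vectors $(F_b)_{b\ne0}$. In both models, all entries with $|b|>m$ vanish with probability $1-O(d\kappa^{m+1})$. The remaining entries form a sum of $d$ independent random vectors, each equal to zero or a unit vector. Their means are the same in both models.

Let $p_{z,b}$ be the probability that summand $z$ is unit vector $b$. By Roos (1999), the TV distance from such a sum to independent Poisson variables with the same means is at most an absolute constant times
$$\sum_b\frac{\sum_zp_{z,b}^2}{\sum_zp_{z,b}}.$$
In both models, $p_{z,b}\le\kappa\max_z\Lambda(z)=O(\kappa d^{1/(m+1)})=o(1)$. This proves (i).

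The procedure $C_d^*$ is invariant, and the moment bound again gives $F_b/s_b\to\mu_b$ in probability. So the proof of (ii) is unchanged. ∎

### Proofs of Theorems 7 and 8

For a covariate, the Fréchet bounds hold in each stratum, and the responses in different strata can be chosen separately. This gives the formula for finite tables. Uniform integrability and Theorem 3 give Theorem 7.

For a mediator, condition on $(Z_{x_1},\dots,Z_{x_k})$, which is independent of the error of $Y$. With $R_j=r_j(t(Z_{x_j}))$, the Fréchet bounds give $E\,\ell(R)\le\theta\le E\,u(R)$. Along a convergent sequence of profiles, the laws of $R$ have a subsequential limit, which is a coupling of the $\nu_j$. Moreover,
$$E\,u(R)=\int_0^1P(R_j>s\text{ for all }j)\,ds\le\int_0^1\min_j\nu_j\big((s,1]\big)\,ds,$$
with equality for the quantile coupling. So $S$ lies in the stated interval.

For the converse, fix an integer $L$ and a finite partition of the space of types. Draw $t\sim\Pi$. For each $x$, draw a list of $L$ independent outcomes from the row of $q(t)$ for $x$. For a pure mediator, use a single list for all $x$. Let $\sigma$ consist of the cell of $t$ and these lists.

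The possible values of $\sigma$ will be the values of $Z$. Take the law of $\sigma$ as the reference law, and put $P(z\mid x)=E[w_x(t)\mathbf 1\{\sigma=z\}]$. Let $Y$ read a uniformly random position of the list for $X$; this position is the error of $Y$.

The type of $\sigma$ consists of $E[w\mid\sigma]$ and the empirical frequencies of its lists. It converges to $t$ in $L^1$ as $L\to\infty$ and the partitions increase to generate the Borel sets. Hence these profiles converge to $(\eta,\Pi)$.

Now take any coupling of the $\nu_j$. Extend it to types $t^1,\dots,t^k$ with $t^j\sim w_{x_j}d\Pi$ and $R_j=r_j(t^j)$. Given these types, couple outcomes $Y^1,\dots,Y^k$, with $Y^j$ drawn from the row of $q(t^j)$ for $x_j$, so that a chosen Fréchet bound is attained. Draw $L$ conditionally independent copies of this vector.

Define $Z_{x_j}$ by the cell of $t^j$, using the copies of $Y^j$ as its list for $x_j$. Draw its other lists from their rows, and draw the responses for $j>k$ independently. This mechanism has the required table, and $\theta$ equals $E\,\ell(R)$ or $E\,u(R)$ exactly. Mixing two such mechanisms for $Z$ gives every intermediate value. ∎

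### Proof of Theorem 9

**(i)** Independently for all $(x,z)$, draw $D(x,z)$ from $P(\cdot\mid x,z)$. For a pure mediator, draw one value $D(z)$ for all $x$. Replace the mechanism of $Y$ by the deterministic rule $Y=D(X,Z)$.

If no value of $Z$ is repeated in the sample, the outcomes, averaged over $D$, have their original conditional law. So the averaged law of the data is within $(n+1)^2N^2\delta$ of the original in TV.

Each new probability $P(Y_x=y)$ or $P(x,y)$ has the form $\sum_zc_z\mathbf 1\{D(x,z)=y\}$, with $c_z\le\delta$ and $\sum_zc_z\le1$. Its mean is the original probability, and its variance is at most $\delta$. The graph-free bounds are maxima and minima of finitely many linear functions of these probabilities. So they move by at most $\varepsilon$, except with probability $C_n\delta/\varepsilon^2$.

For each $D$, both graph-free bounds are attained by SCMs on the diagram with the new law of the data. Consider first the confounded diagram. Shu and Li (2026) prove that each bound is attained by a joint law of $(X,Y_{x_1},\dots,Y_{x_n})$ with the given experimental and observational probabilities. Let the confounder be the natural value of $X$. Let the mechanism of $Z$ draw the vector $(Y_{x_j})_j$ given this value. It then draws each $Z_{x_j}$ from its original law, conditioned on $\mathbf 1\{X=x_j\}$ and on $D(x_j,Z_{x_j})=Y_{x_j}$. This preserves the law of every pair $(\mathbf 1\{X=x_j\},Z_{x_j})$, and hence the law of the data.

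Without confounding, use a Fréchet coupling independent of $X$, and omit the conditioning on $X$. The graph-free bounds equal the Fréchet bounds in this case, because they are valid and include the Fréchet terms.

Apply honesty to the SCM attaining each endpoint and average over $D$. The TV bound and a union bound over the two endpoints give the claim.

**(ii)** For a known law on $nd$ points, $O(\sqrt{nd}/\beta^2)$ samples distinguish that law from all laws at TV distance more than $\beta$, with any fixed error probability (Valiant and Valiant 2017). Take $\beta=\varepsilon/(3k)$ and error $\gamma/k$. Test the law of $(Z,Y)$ against $\tau$ in each of the first $k$ experiments. If all tests accept, report the sharp interval of $\tau$ widened by $\varepsilon$. Otherwise report $[0,1]$. Under $\tau$, all tests accept with probability at least $1-\gamma$.

If some arm of the true SCM is more than $\beta$ from $\tau$, the report is $[0,1]$ with probability at least $1-\gamma$. Otherwise apply Lemma 13 with $\varphi$ the identity. In each of the $k$ worlds, the term for $Z$ is at most $\beta$ and the term for $Y$ is at most $2\beta$. So the true query is within $\varepsilon$ of the sharp set of $\tau$, and either report covers it. ∎

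### Proof of Theorem 10

A matching profile has the same $\eta$ and satisfies $\int w_a=\int w_a^2=1$, so it is flat. The two laws of $r\in[0,1]^k$ then have equal moments of degree at most $m$.

By Jackson's theorem, every 1-Lipschitz function on $[0,1]^k$ is uniformly within $O_k(1/m)$ of a polynomial of degree at most $m$. So the two laws are within $O_k(1/m)$ in $W_1$. The functions $\ell$ and $u$ are 1-Lipschitz, which bounds the change of the endpoints in Theorem 7. For Theorem 8, glue any coupling of the $\nu_j$ to optimal couplings of each $\nu_j$ with its counterpart. This proves the upper bound.

For the lower bound, use the tables (1) with $E\xi=0$. Theorems 7 and 8 give
$$\max S=\frac{1-E|\xi|}3\ \text{ (covariate)},\qquad \max S\le E\min\Big\{\frac{1+\xi}3,\frac13\Big\}=\frac13-\frac{E|\xi|}6\ \text{ (mediator)}.\tag{3}$$
Equality holds for symmetric $\xi$, since we may then couple $R_3=R_1$.

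There are two symmetric laws on $[-1,1]$ with equal moments up to degree $m$ whose values of $E|\xi|$ differ by at least a constant times $1/m$. This is the dual form of Bernstein's theorem on approximating $|x|$ (Cai and Low 2011). Take the law with the larger value as the true one, and apply (3). ∎

### Proof of Theorem 11

For $m=1$, the moments prescribe only the law of $X$ and $P(Y_x=y)=1/3$. Every coupling of these outcome laws is realized in each diagram, with a constant covariate or with a mediator equal to $Y$. Hence $I_1=[0,1/3]$, which agrees with $e_1=0$.

For $m\ge2$, a matching profile is flat. Its second moments force all the affine relations in (1) to hold almost surely. It therefore has the form (1) for some $\xi'\in[-1,1]$ with the same first $m$ moments as $\xi$. Its sharp set has lower endpoint zero, since $R_1+R_2+R_3<2$. By (3), it suffices to show that the minimum of $E|\xi'|$ is $e_m$, and that a symmetric law attains it.

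Let $\xi^*=\sin(\pi J/s)$, with $J$ uniform on $\{0,\dots,2s-1\}$. This law is symmetric. Equally spaced quadrature is exact for trigonometric polynomials of degree at most $2s-1$, and $2s-1\ge m$. So $\xi^*$ has the required moments. Also
$$E|\xi^*|=\frac1s\sum_{i=0}^{s-1}\sin\frac{\pi i}s=e_m.$$

The values of $(\xi^*)^2$ are $0$, the point $1$ if $s$ is even, and $\lfloor(s-1)/2\rfloor$ interior points $v_i$. Interpolate $f(v)=\sqrt v$ at these points, matching derivatives at the interior ones. These are $s$ conditions, so the interpolant $p$ has degree at most $s-1$. For some $\zeta\in(0,1)$, the Hermite remainder is
$$f(v)-p(v)=\frac{f^{(s)}(\zeta)}{s!}\;v\,(v-1)^{\mathbf 1\{s\text{ even}\}}\prod_i(v-v_i)^2 .$$
This is nonnegative on $[0,1]$, because $f^{(s)}$ has sign $(-1)^{s-1}$. Since $2s-2\le m$,
$$E|\xi'|\ge E\,p(\xi'^2)=E\,p(\xi^{*2})=E|\xi^*|=e_m. \qquad ∎$$

### Proof of Theorem 12

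Each $r_j$ is independent of $w$ and satisfies $P(r_j>s)=(1-s)^{n-1}$. For a mediator, all $\nu_j$ therefore coincide, and Theorem 8 gives $\max S=1/n$. For the covariate, the $r_j$ are independent, and Theorem 7 gives
$$\max S=\int_0^1(1-s)^{k(n-1)}ds=\frac1{k(n-1)+1}.$$

Put $\Psi=w\,u(r)$. In $L^2(\Pi)$ restricted to $\{w\le1\}$, project $\Psi$ onto the polynomials in $\lambda$ of degree at most $m$. Let $\psi$ be the residual, extended by zero outside $\{w\le1\}$. It is bounded. It is also nonzero, because $\Pi$ has full support and $\Psi$ is continuous but not a polynomial on that set.

For small $\beta>0$, the law $\Pi'=(1+\beta\psi)\Pi$ gives an admissible profile with the same moments of degree at most $m$. Hence
$$\max I_m\ge\int\Psi\,d\Pi'=\max S+\beta\int\psi^2\,d\Pi>\max S. \qquad ∎$$
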